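# Common Frequency Modes Cost Logarithmically Many Samples in Multidimensional Harmonic Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract**—In many harmonic retrieval models, several exponentials share a frequency along one dimension. The rank of the underlying Khatri–Rao product of Vandermonde matrices then depends on the pattern of sharing. We ask how many samples the Vandermonde structure costs, compared with the best unstructured factor that has the same repeated columns. We prove that if at most $r$ exponentials share any frequency along a dimension, then $\lceil\log_4 r\rceil$ extra samples along that dimension almost surely suffice, for every pattern and any number of dimensions. This bound is attained for infinitely many $r$. For $I\times J$ samples and $F$ exponentials in batches of sizes at most $r$ and $s$, we deduce that the Kruskal rank is almost surely at least $\min(F,pq)$, where $p=I-\lceil\log_4 r\rceil$ and $q=J-\lceil\log_4 s\rceil$ are positive and $r/q+s/p\le1$. The last condition is asymptotically sharp. For batches of up to about half that size and random amplitudes, one snapshot determines the model among all models with no more parameters, nearly up to the equations-versus-unknowns bound. For example, $64\times64$ samples identify, in this sense, 2730 exponentials in batches of 14, twice what parameter counting permits without sharing.

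**Index Terms**—Array signal processing, harmonic analysis, identifiability, Khatri–Rao product, multidimensional signal processing, Vandermonde matrices.

## I. INTRODUCTION

Subspace methods for multidimensional harmonic retrieval require a Khatri–Rao product of Vandermonde matrices to have full column rank. Jiang, Sidiropoulos, and ten Berge [1] showed that such a product has the largest possible rank almost surely when all generators are drawn freely. They deduced that about $IJ/4$ exponentials are identifiable from $I\times J$ samples. Later work improved this count [3], [4], and the secant dimensions of the unconstrained model are now known [5].

Some models impose equal frequencies along a dimension [2]. The exponentials then fall into *batches*, and the generators lie in a null set about which the generic results are silent. In [1, Sec. VI-B], one coincidence between two exponentials is treated through an explicit full-rank example, and the authors doubt that general configurations admit a unified treatment. Deterministic results do apply to repeated frequencies, but they either bound $F$ by the side lengths of the array, as in [6], or call for a rank test on the given generators [4].

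A configuration can lose rank for two reasons. The pattern of repeated columns may force a dependence whatever the columns are. Alternatively, the pattern may be harmless for unstructured columns but fail for exponentials. This suggests the question studied here: *how many extra samples remove every failure of the second kind?*

We show that the answer is $\lceil\log_4 r\rceil$, where $r$ is the largest batch size. The bound does not depend on the pattern, the number of exponentials, or the other sample sizes, and it is attained for infinitely many $r$. It vanishes for $r=1$, which recovers the rank theorem of [1]. In two dimensions it leads to rank and identifiability conditions that involve only counts of exponentials, batches, and batch sizes.

The closest earlier results are in coding theory. Brakensiek, Gopi, and Makam [7] proved that a generic Vandermonde factor loses nothing when the other factor corresponds to a single parity check. Levi, Mosheiff, and Shagrithaya [8] compared random Reed–Solomon codes with random linear codes under arbitrary subspace constraints. Their bounds need a slack that grows polynomially with the ambient dimension of the subspaces. In our setting that dimension is the product of all the other sample sizes, so the slack can exceed the whole aperture. Related results for folded codes, with applications to tensor codes, appear in [9]. The density used below is a form of the threshold in [8], [9]. For generic complex generators, our theorem makes the slack logarithmic and independent of the ambient dimension.

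The proof counts poles of a generalized Wronskian [10]. Counting zeros of Wronskians is familiar from subspace designs [11], and differentiation with respect to moving points is used in [12]. The step that yields the logarithm is to charge the poles to edges of the set of derivative orders, and then to apply a variant of the edge-isoperimetric inequality for the cube [13].

### A. Organization

Section II collects deterministic facts. Section III states the main rank theorem and its sharpness. Sections IV and V treat two and $N$ dimensions, respectively. Extensions and limitations are discussed in Section VI, and Section VII concludes. The longer proofs are in the Appendix.

### B. Notation and Some Preliminaries

Let $\mathbf v_I(a)=(1,a,\dots,a^{I-1})^T$ and $\lambda(r)=\lceil\log_4r\rceil$. For $z\in\mathbb C^N$, let $\boldsymbol\phi(z)$ be the Kronecker product of the vectors $\mathbf v_{I_n}$ evaluated at the $N$ coordinates of $z$. The data are

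$$\mathbf x=\sum_{f=1}^F c_f\,\boldsymbol\phi(z_f). \tag{1}$$

A *representation* is an expression (1) with distinct $z_f$ and nonzero $c_f$, considered up to order. The symbol $\odot$ denotes the Khatri–Rao product. The $k$-rank $k_{\mathbf A}$ is the largest $k$ such that every $k$ columns of $\mathbf A$ are independent.

A *configuration* consists of one partition of $\{1,\dots,F\}$ into batches for each dimension. No two exponentials may share a batch in every dimension. Each batch receives one generator. "Almost surely" (a.s.) refers to any joint distribution of these generators that has a density. A polynomial that is nonzero at one point is nonzero a.s., so one full-rank choice of generators establishes full rank a.s.

Subspaces are *independent* if their sum is direct. The *density* of subspaces $W_1,\dots,W_m\subseteq\mathbb C^q$ is

$$\delta=\max_{0\ne V\subseteq\mathbb C^q}\ \frac{1}{\dim V}\sum_{i=1}^m\dim(V\cap W_i). \tag{2}$$

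## II. DETERMINISTIC RESULTS

The following facts are standard. The last two are forms of the shift-invariance argument of [14].

**Lemma 1:** If $\mathbf u_1,\dots,\mathbf u_m\in\mathbb C^p$ are nonzero and the spaces $\mathbf u_i\otimes W_i$ are independent, then $\delta\le p$.

*Proof:* The spaces $\mathbf u_i\otimes(V\cap W_i)$ are independent and lie in $\mathbb C^p\otimes V$. □

Let $\boldsymbol\phi^-$ denote $\boldsymbol\phi$ with every $I_n$ lowered by one. Define $\mathbf v_I(\infty)$ to be the last unit vector.

**Lemma 2:** Consider the vectors $\boldsymbol\phi(z_f)$, $f=1,\dots,F$, together with some of their first-order partial derivatives. Suppose that the corresponding vectors for $\boldsymbol\phi^-$ are independent. If $z\in(\mathbb C\cup\{\infty\})^N$ and $\boldsymbol\phi(z)$ lies in the span of the original vectors, then $z$ is one of the $z_f$.

*Proof:* Expand $\boldsymbol\phi(z)$ in the given vectors and fix $n$. Let $\ell(t)=\ell_0+\ell_1t\ne0$ vanish at the $n$th coordinate of $z$, with $\ell=1$ if that coordinate is $\infty$. Filter the $n$th index with taps $(\ell_0,\ell_1)$, and drop the last sample in the other dimensions.

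This operation annihilates $\boldsymbol\phi(z)$. It sends $\boldsymbol\phi(z_f)$ to $\ell(z_{f,n})\boldsymbol\phi^-(z_f)$. It sends a derivative at $z_f$ to $\ell(z_{f,n})$ times the same derivative of $\boldsymbol\phi^-$, plus a multiple of $\boldsymbol\phi^-(z_f)$. By independence, $\ell(z_{f,n})=0$ for every $f$ that occurs in the expansion. At least one $f$ occurs, and $n$ is arbitrary. □

**Lemma 3:** Suppose that the Khatri–Rao product of the Vandermonde factors of (1), truncated to $\lfloor I_n/2\rfloor$ rows each, has full column rank. Then, for all nonzero amplitudes, (1) is the only representation of $\mathbf x$ with at most $F$ terms.

*Proof:* Arrange the data in a multilevel Hankel matrix $\mathbf D\operatorname{diag}(\mathbf c)\mathbf E^T$, where the Khatri–Rao products $\mathbf D$ and $\mathbf E$ use $\lfloor I_n/2\rfloor$ and $\lfloor I_n/2\rfloor+1$ rows per factor. This matrix has rank $F$. A competing representation therefore has $F$ terms, and its matrix $\mathbf E'$ has the same range as $\mathbf E$. By Lemma 2 the generators agree, and by independence so do the amplitudes. □

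## III. ON THE RANK OF KHATRI–RAO PRODUCTS WITH REPEATED GENERATORS

Single out one dimension. The columns in its $i$th batch span $\mathbf v_I(a_i)\otimes W_i$, where $W_i$ is determined by the other dimensions. The main theorem makes no assumption on the position of these subspaces.

**Theorem 1:** Let $W_1,\dots,W_m\subseteq\mathbb C^q$ be fixed subspaces of dimension at most $r\ge1$, with density $\delta$. If

$$I\ge\delta+\log_4r, \tag{3}$$

then the spaces $\mathbf v_I(a_i)\otimes W_i$ are a.s. independent.

By Lemma 1, $I\ge\delta$ is necessary, even for unstructured vectors. For $r=1$ the two conditions coincide and reduce to Edmonds' condition for partitioning vectors into $I$ independent sets [15]. For larger $r$, the logarithm and its base are both needed.

**Proposition 1:** For every integer $h\ge1$, there are $6h$ subspaces $W_i$ of dimension $r=2^{2h-1}$, so that $\lambda(r)=h$, with the following properties.

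1. For suitable nonzero $\mathbf u_i\in\mathbb C^{3h}$, the spaces $\mathbf u_i\otimes W_i$ are independent.
2. For every choice of generators, the spaces $\mathbf v_{4h-1}(a_i)\otimes W_i$ are dependent.

Thus unstructured vectors need $3h$ samples, whereas exponentials need exactly $3h+\lambda(r)$. Both results are proved in the Appendix.

## IV. ALMOST-SURE IDENTIFIABILITY WITH 2-D COMMON MODES

A 2-D configuration is a bipartite graph. Its left and right vertices are the batches in the two dimensions, and its edges are the exponentials. Throughout this section, left degrees are at most $r$ and right degrees are at most $s$. The Vandermonde factors are $\mathbf A\in\mathbb C^{I\times F}$ and $\mathbf B\in\mathbb C^{J\times F}$.

We first bound the density for an unstructured second factor. The proof is in the Appendix.

**Lemma 4:** Let $p,q$ be positive integers with $r/q+s/p\le1$, and let the graph have at most $pq$ edges. Give the right vertices vectors $\mathbf y_j\in\mathbb C^q$ whose entries are algebraically independent over $\mathbb Q$. Then the spaces $W_i=\operatorname{span}\{\mathbf y_j:j\sim i\}$ have density at most $p$.

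**Theorem 2:** Let $p=I-\lambda(r)$ and $q=J-\lambda(s)$ be positive, and suppose that

$$\frac rq+\frac sp\le1. \tag{4}$$

Then, for every configuration, $k_{\mathbf A\odot\mathbf B}\ge\min(F,pq)$ a.s.

*Proof:* Select at most $pq$ edges. By Lemma 4 and Theorem 1, we can fix generators $a_i$ such that the vectors $\mathbf v_I(a_i)\otimes\mathbf y_j$ of the selected edges are independent. Let $U_j$ be the span of the $\mathbf v_I(a_i)$ over the selected edges at $j$. These spaces have dimension at most $s$, and their density is at most $q$ by Lemma 1. Applying Theorem 1 in the second dimension gives generators $b_j$ for which the selected columns of $\mathbf A\odot\mathbf B$ are independent. There are only finitely many selections. □

*Remark 1:* Condition (4) is asymptotically sharp. Suppose that $\gamma=r/J+s/I$ lies in $(1,2)$. For $0<t<1$ with $tI$ and $tJ$ integers, take $tI$ left batches of size $r$ and $tJ$ right batches of size $s$, with no other coincidences. The resulting $t\gamma IJ$ columns lie in a space of dimension $(2t-t^2)IJ$. They are dependent when $t>2-\gamma$, which for large $I,J$ requires only about $(1-(\gamma-1)^2)IJ$ columns.

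The transition can be abrupt. For $I=J=32$ and $r=s=15$, Theorem 2 shows that every 900 columns are a.s. independent. For $r=s=17$, the 578 columns of two disjoint $17\times17$ blocks are always dependent, because two 17-dimensional subspaces of $\mathbb C^{32}$ intersect.

**Theorem 3:** Let $p=\lfloor I/2\rfloor-\lambda(r)$ and $q=\lfloor J/2\rfloor-\lambda(s)$ be positive and satisfy (4), and let $F\le pq$. Then a.s., for all nonzero amplitudes, (1) is the only representation of $\mathbf x$ with at most $F$ terms.

*Proof:* Combine Theorem 2 with Lemma 3. □

The count of about $IJ/4$ in [1] therefore survives batches whose sizes are proportional to the aperture. The competing representations in Theorem 3 are unrestricted.

Common modes also reduce the number of unknowns, and this can be exploited. Define the *parameter count* of a representation as $\pi=F+m_1+m_2$, where $m_1$ and $m_2$ are the numbers of distinct generators in the two dimensions. If $\pi>IJ$, a generic data array from the configuration has infinitely many representations with that configuration. The next theorem comes close to this limit.

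**Theorem 4:** Let $p=I-4-\lceil\log_2r\rceil$ and $q=J-4-\lceil\log_2s\rceil$ be positive, and suppose that

$$\frac rq+\frac sp\le\frac12,\qquad \pi+2\le pq. \tag{5}$$

If the generators and amplitudes have a joint density, then a.s. (1) is the only representation of $\mathbf x$ with parameter count at most $\pi$.

The proof is in the Appendix. The configuration need not be known in advance, since it is determined along with the parameters.

*Remark 2:* Let $I=J=64$, and take any 14-regular bipartite graph with 195 vertices on each side. Then $F=2730$, $\pi=3120$, and $p=q=56$, so (5) holds. Without common modes, counting unknowns limits $F$ to $\lfloor IJ/3\rfloor=1365$.

## V. THE $N$-DIMENSIONAL CASE

Since Theorem 1 allows arbitrary subspaces, it can be applied one dimension at a time.

**Theorem 5:** Fix a configuration whose batches in dimension $n$ have size at most $r_n$. Let $\mathbf B_n\in\mathbb C^{p_n\times F}$ be any matrices whose columns are equal within each batch. Replace any chosen factors $\mathbf B_n$ by Vandermonde matrices with the same batches and at least $p_n+\lambda(r_n)$ rows. Then a.s. every independent set of columns of $\mathbf B_1\odot\cdots\odot\mathbf B_N$ remains independent. In particular, neither the rank nor the $k$-rank decreases.

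*Proof:* Fix an independent set of columns and a dimension $n$ to be replaced. The selected columns in the $i$th batch span $\mathbf u_i\otimes W_i$, where $\mathbf u_i$ is a column of $\mathbf B_n$ and $\dim W_i\le r_n$. By Lemma 1, the $W_i$ have density at most $p_n$. Theorem 1 provides generators that preserve independence. Fix them and proceed to the next dimension. At the end, some maximal minor of the selected columns is a nonzero polynomial in all the new generators. There are only finitely many column sets. □

**Corollary 1:** If some such product $\mathbf B_1\odot\cdots\odot\mathbf B_N$ has full column rank and $I_n\ge2p_n+2\lambda(r_n)$ for all $n$, then a.s., for all nonzero amplitudes, (1) is the only representation with at most $F$ terms.

*Proof:* Apply Theorem 5 and Lemma 3. □

*Remark 3:* The subspaces of Proposition 1 arise from a configuration with $N=2h+1$, as shown in the Appendix. Hence $\lambda(r_n)$ cannot be lowered in Theorem 5 when $r_n=2^{2h-1}$, even if only one factor is replaced.

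## VI. COMMENTS AND EXTENSIONS

### A. Undamped Exponentials

Every exceptional set above lies in the zero set of a nonzero polynomial. Such a polynomial is also nonzero almost everywhere on a product of unit circles. The results therefore hold for undamped exponentials whose batch frequencies have a joint density.

### B. Multiple Snapshots

Suppose that several 2-D snapshots are available and that the amplitude matrix has rank $F$. The data then determine the range of $\mathbf A\odot\mathbf B$. Put $p=I-1-\lambda(r)$ and $q=J-1-\lambda(s)$. If these are positive, (4) holds, and $F\le pq$, then Theorem 2 and Lemma 2 give almost-sure uniqueness among all models with at most $F$ exponentials.

### C. What Is Not Claimed

The examples that attain $\lambda(r)$ use a growing number of dimensions. We do not show that a logarithmic loss is necessary when $N=2$. We also do not claim that the constant $1/2$ in (5) is optimal. Theorem 4 is a uniqueness result and does not supply an efficient algorithm.

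## VII. CONCLUSIONS

Common frequency modes admit a unified treatment. For full column rank along a given dimension, the density (2) is a lower bound on the number of samples, and $\log_4 r$ more, rounded up, almost surely suffice. In two dimensions, this yields nearly full $k$-rank for every configuration that satisfies an asymptotically sharp condition on batch sizes. It remains to determine the exact loss when the number of dimensions is fixed.

## APPENDIX

We begin with the isoperimetric inequality.

**Lemma 5:** Let $D\subset\mathbb Z^m$ have $n\ge1$ points. For each coordinate axis, mark at most $r$ lines parallel to it, where $r\ge1$. Then

$$e(D):=\sum_{\ell\text{ marked}}\max(|\ell\cap D|-1,\,0)<n(1+\log_4r).$$

*Proof:* Define $g(t)=t\log_4t$ for $0<t\le r$, and $g(t)=t(1+\log_4r)-r$ for $t\ge r$. This function is continuous, and it is convex because $1/\ln4<1$. Moreover,

$$g(2t)-2g(t)\ge\min(t,r). \tag{6}$$

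Equality holds for $t\le r/2$ and for $t\ge r$. In between, (6) follows because $g$ on $[r,2r]$ is the chord of the convex function $t\log_4t$.

We prove $e(D)\le g(n)$ by induction, the case $n=1$ being trivial. Choose a coordinate that is not constant on $D$, and split $D$ according to whether this coordinate equals one of its attained values. Let the parts have sizes $n_0\le n_1$. A line meeting both parts is parallel to the chosen axis. Such lines are disjoint, so at most $\min(n_0,r)$ of them are marked. By induction, (6), and convexity,

$$e(D)\le g(n_0)+g(n_1)+\min(n_0,r)\le g(n_1)+g(2n_0)-g(n_0)\le g(n).$$

Finally, $g(n)<n(1+\log_4r)$. □

**Proof of Theorem 1:** Suppose that the conclusion fails. Regard the $a_i$ as indeterminates, and put $K=\mathbb C(a_1,\dots,a_m)$ and $L=K(x)$. Write $KW_i$ for the $K$-span of $W_i$. The spaces are dependent over $K$, so there are vectors $\mathbf w_i\in KW_i$, not all zero, with

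$$\sum_ia_i^k\,\mathbf w_i=0,\qquad 0\le k<I.$$

After clearing denominators, we may assume that the $\mathbf w_i$ are polynomials in $a$. Define

$$\mathbf R=\sum_i\frac{\mathbf w_i}{x-a_i}\in L^q .$$

Then $\mathbf R\ne0$, and expansion at infinity gives $\mathbf R=O(x^{-I-1})$.

Let $\partial_i=\partial/\partial a_i$. Every derivative $\partial^\alpha\mathbf R$ is also $O(x^{-I-1})$, and as a function of $x$ it has poles only at the $a_i$. Let $\mathcal V$ be the $L$-span of all these derivatives, and put $n=\dim\mathcal V$.

*Step 1: A constant subspace.* Write

$$\mathbf P=\mathbf R\prod_i(x-a_i)=\sum_\beta\mathbf P_\beta(x)\,a^\beta,\qquad \mathbf P_\beta\in\mathbb C[x]^q.$$

The space $\mathcal V$ is the smallest $L$-subspace that contains $\mathbf P$ and is closed under all $\partial_i$. The span of the $\mathbf P_\beta$ has these two properties. Conversely, Taylor's formula gives

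$$\beta!\,\mathbf P_\beta=\sum_\alpha\frac{(-a)^\alpha}{\alpha!}\,\partial^{\alpha+\beta}\mathbf P\in\mathcal V .$$

Thus $\mathcal V$ has a basis that forms a matrix $\mathbf Q(x)\in\mathbb C[x]^{q\times n}$, free of the $a_i$.

Fix $n$ rows on which $\mathbf Q$ has a nonzero minor, and a point $x_0\in\mathbb C$ where this minor is nonzero. Put

$$V=\operatorname{range}\mathbf Q(x_0),\qquad k_i=\dim(V\cap W_i),\qquad \mathcal T_i=\operatorname{range}_K\mathbf Q(a_i).$$

Since $a_i$ is an indeterminate, the chosen minor is nonzero at $a_i$. For the same reason, the rank of $\mathbf Q(a_i)$ modulo $W_i$ is at least that of $\mathbf Q(x_0)$. Hence

$$\dim_K(\mathcal T_i\cap KW_i)\le k_i\le r. \tag{7}$$

By Cramer's rule, any vector of $\mathcal V$ that is regular at $x=a_i$ takes a value in $\mathcal T_i$ there.

*Step 2: A Wronskian.* Order the multi-indices by total degree, and then lexicographically. Let $D$ consist of those $\alpha$ for which $\partial^\alpha\mathbf R$ is not in the $L$-span of the earlier derivatives. The vectors $\partial^\alpha\mathbf R$, $\alpha\in D$, form a basis of $\mathcal V$.

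Differentiating a dependence relation shows that $\alpha\notin D$ implies $\alpha+\mathbf e_i\notin D$. Thus $D$ is closed under lowering coordinates.

Let $\Delta$ be the determinant of this basis on the rows fixed in Step 1. Then $\Delta\ne0$ and $\Delta=O(x^{-n(I+1)})$. Consequently, the pole orders of $\Delta$ at $a_1,\dots,a_m$ sum to at least $n(I+1)$.

*Step 3: The pole at $a_i$.* Fix $i$. Vectors that are regular at $x=a_i$ remain so under $\partial_i$. Partition $D$ into the segments

$$\{\beta+k\mathbf e_i:0\le k<t_\beta\},\qquad \beta\in D,\quad\beta_i=0.$$

The vector $\mathbf R_\beta=\partial^\beta\mathbf R$ has at most a simple pole at $a_i$, with residue $\boldsymbol\omega_\beta=\partial^\beta\mathbf w_i\in KW_i$. By Step 1 applied to $(x-a_i)\mathbf R_\beta$, this residue also lies in $\mathcal T_i$.

List the segments by nonincreasing length. Mark a segment if its residue is not in the $K$-span of the earlier residues. By (7), at most $k_i\le r$ segments are marked. We now perform column operations that leave $\Delta$ unchanged.

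If $\beta$ is unmarked, there is a vector $\widetilde{\mathbf R}_\beta=\mathbf R_\beta-\sum_\gamma\xi_\gamma\mathbf R_\gamma$ that is regular at $a_i$. Here $\xi_\gamma\in K$, and the sum runs over earlier marked segments. Since $t_\gamma\ge t_\beta$, Leibniz's rule shows that, for $k<t_\beta$, the vector $\partial_i^k\widetilde{\mathbf R}_\beta$ differs from $\partial_i^k\mathbf R_\beta$ by a combination of columns on marked segments. We may therefore replace all columns on unmarked segments by regular ones.

Next, on each marked segment, replace $\partial_i^k\mathbf R_\gamma$, $k\ge1$, by

$$\frac{\partial_i^k[(x-a_i)\mathbf R_\gamma]}{x-a_i}=\partial_i^k\mathbf R_\gamma-\frac{k}{x-a_i}\,\partial_i^{k-1}\mathbf R_\gamma .$$

This operation is unitriangular, and each new column has at most a simple pole. The pole order of $\Delta$ at $a_i$ is therefore at most

$$\sum_{\gamma\text{ marked}}t_\gamma\le k_i+\sum_{\gamma\text{ marked}}(t_\gamma-1).$$

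*Step 4: Summation.* Sum over $i$, and apply Lemma 5 to the lines containing the marked segments. We obtain

$$n(I+1)\le\sum_ik_i+e(D)<n\delta+n(1+\log_4r),$$

which contradicts (3). □

**Proof of Proposition 1:** Put $k=2h$, and let $\mathbf y_l=\mathbf v_2(l)$ for $l=1,2,3$. For $1\le t\le k$, define

$$W_{t,l}=(\mathbb C^2)^{\otimes(t-1)}\otimes\mathbf y_l\otimes(\mathbb C^2)^{\otimes(k-t)}.$$

These spaces come from a configuration. The first-dimension batch $(t,l)$ uses generator $l$ in dimension $t+1$, and all combinations of the generators $0$ and $-1$ in the remaining $k-1$ dimensions.

For property 2, it suffices by continuity to consider distinct generators $a_{t,l}$. For each $t$, choose a nonzero $\mathbf P_t\in\mathbb C[x]^2$ of degree at most one with $\mathbf P_t(a_{t,l})\in\mathbb C\mathbf y_l$ for all $l$. This imposes three linear conditions on four coefficients. The nonzero function

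$$\frac{\mathbf P_1\otimes\cdots\otimes\mathbf P_k}{\prod_{t,l}(x-a_{t,l})}$$

is $O(x^{-2k})$, and its residue at $a_{t,l}$ lies in $W_{t,l}$. Its residues therefore give a dependence for $I=2k-1=4h-1$.

For property 1, group the indices $t$ in pairs and give each pair its own summand of $\mathbb C^{3h}=(\mathbb C^3)^h$. This reduces the claim to $k=2$. Choose $\mathbf u_1,\dots,\mathbf u_6\in\mathbb C^3$ with no three dependent and not all on a conic. We must show that six planes span a 12-dimensional space.

A functional annihilating them is a $2\times2$ matrix $\mathbf M(\mathbf u)$ of linear forms such that

$$\mathbf y_l^T\mathbf M(\mathbf u_l)=0,\qquad \mathbf M(\mathbf u_{3+l})\mathbf y_l=0,\qquad l=1,2,3.$$

The quadratic form $\det\mathbf M$ vanishes at all six points, so it is zero. A linear space of matrices of rank at most one has a common column space or a common row space. By symmetry, a nonzero $\mathbf M$ may be written as $\mathbf y\,\boldsymbol\ell(\mathbf u)^T$, with $\mathbf y\neq0$ constant and $\boldsymbol\ell$ linear.

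At most one $\mathbf y_l^T\mathbf y$ is zero, so $\boldsymbol\ell$ vanishes at two of $\mathbf u_1,\mathbf u_2,\mathbf u_3$. Hence $\boldsymbol\ell(\mathbf u)=\mu(\mathbf u)\mathbf y'$ for a linear form $\mu$ that vanishes at these two points. The same reasoning shows that $\mu$ vanishes at two of $\mathbf u_4,\mathbf u_5,\mathbf u_6$. Thus $\mu=0$, a contradiction. □

**Proof of Lemma 4:** We use the argument of Shearer's inequality [16], with transcendence degree in place of entropy. Suppose that $V$ has dimension $k$ and that

$$\kappa:=\sum_ik_i>pk,\qquad k_i=\dim(V\cap W_i).$$

Since $r\le q$, the dimension of $W_i$ equals the degree $d_i$. Put $l=q-k$ and $l_i=d_i-k_i$. Then $\sum_il_i\le pq-\kappa<pl$. In particular, $l>0$.

The space $V$ is defined over a field $\mathbb F$ generated over $\mathbb Q$ by its $kl$ coordinates in a chart of the Grassmannian. Define

$$\eta_j=q-\operatorname{trdeg}\big(\mathbb F(\mathbf y_1,\dots,\mathbf y_j)\,/\,\mathbb F(\mathbf y_1,\dots,\mathbf y_{j-1})\big)\ge0 .$$

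The entries of the $\mathbf y_j$ are algebraically independent over $\mathbb Q$, so $\sum_j\eta_j\le kl$.

The vectors adjacent to $i$ have transcendence degree at least $qd_i-\sum_{j\sim i}\eta_j$ over $\mathbb F$. On the other hand, their images in $\mathbb C^q/V$ form an $l\times d_i$ matrix of rank $l_i$. This is a condition of codimension $k_i(l-l_i)$ defined over $\mathbb F$. Hence $k_i(l-l_i)\le\sum_{j\sim i}\eta_j$, and summing over $i$ gives

$$l\kappa-\sum_ik_il_i\le skl. \tag{8}$$

By the Cauchy–Schwarz inequality,

$$q^2k_il_i\le(k_i+l_i)(l^2k_i+k^2l_i)\le r\,(l^2k_i+k^2l_i).$$

Since $rl<q^2$, the left side of (8) is at least

$$l\kappa\Big(1-\frac{rl}{q^2}\Big)-\frac{rk^2}{q^2}\sum_il_i>pkl\Big(1-\frac rq\Big)\ge skl .$$

This contradicts (8). □

Theorem 4 requires a version of Theorem 1 that includes derivatives.

**Proposition 2:** Let $W_i'\subseteq W_i\subseteq\mathbb C^q$ with $\dim W_i\le r$, and let $\delta$ be the density of all $2m$ spaces. If $I\ge\delta+2+\log_2r$, then the spaces $\mathbf v_I(a_i)\otimes W_i$ and $\mathbf v_I'(a_i)\otimes W_i'$ are a.s. jointly independent.

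*Proof:* A dependence now gives

$$\mathbf R=\sum_i\Big(\frac{\mathbf w_i}{x-a_i}+\frac{\mathbf w_i'}{(x-a_i)^2}\Big)=O(x^{-I-1}),\qquad \mathbf w_i\in KW_i,\quad\mathbf w_i'\in KW_i'.$$

Steps 1 and 2 above apply with $\mathbf P=\mathbf R\prod_i(x-a_i)^2$. The first inequality in (7) also holds for $W_i'$, with $k_i'=\dim(V\cap W_i')$.

In Step 3, mark segments according to independence of the full polar parts of the $\mathbf R_\beta$. These lie in $KW_i\times KW_i'$, so at most $2r$ segments are marked. Columns on unmarked segments become regular as before. On marked segments, replace the columns with $k\ge1$ by $(x-a_i)^{-2}\partial_i^k[(x-a_i)^2\mathbf R_\gamma]$. Each of these has pole order at most two.

It remains to treat the marked columns $\mathbf R_\gamma$ themselves. Their double-pole coefficients lie in $\mathcal T_i\cap KW_i'$ and span a space of some dimension $d\le k_i'$. After $K$-linear operations, $d$ columns have independent double-pole coefficients, and the others have at most simple poles, with residues in $\mathcal T_i\cap KW_i$.

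Multiplying the first $d$ columns by $x-a_i$ gives vectors with simple poles and independent residues in that same space. Subtracting multiples of these vectors from the other columns, and eliminating among the latter, leaves at most $k_i-d$ simple poles. The columns $\mathbf R_\gamma$ thus contribute at most $2d+(k_i-d)\le k_i+k_i'$.

Lemma 5, with $2r$ in place of $r$, now gives

$$n(I+1)\le\sum_i(k_i+k_i')+2e(D)<n\delta+n(3+\log_2r),$$

a contradiction. □

**Proof of Theorem 4:** Let $E$ be the edge set, and let $\partial_a,\partial_b$ denote derivatives in the two generators.

*Step 1: Independence with derivatives.* Let $E_a,E_b\subseteq E$ satisfy $F+|E_a|+|E_b|\le pq$. We claim that a.s. the vectors

$$\boldsymbol\phi^-(z_f)\ \ (f\in E),\qquad\partial_a\boldsymbol\phi^-(z_f)\ \ (f\in E_a),\qquad\partial_b\boldsymbol\phi^-(z_f)\ \ (f\in E_b) \tag{9}$$

are independent.

Add a copy $i'$ or $j'$ of every vertex. Add an edge $i'j$ for each $ij\in E_a$, and an edge $ij'$ for each $ij\in E_b$. The enlarged graph has degrees at most $2r$ and $2s$, so Lemma 4 applies by (5). Its subspaces satisfy $W_{i'}\subseteq W_i$, and $I-1\ge p+2+\log_2(2r)$. By Proposition 2, the edge vectors are independent when $i$ and $i'$ are assigned $\mathbf v_{I-1}(a_i)$ and $\mathbf v_{I-1}'(a_i)$, for suitable $a_i$.

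The spans $U_j$ and $U_{j'}$ of the left vectors adjacent to $j$ and $j'$ satisfy $U_{j'}\subseteq U_j$. They have dimension at most $2s$ and, by Lemma 1, density at most $q$. A second application of Proposition 2 proves the claim.

Fix generators for which (9) is independent for all admissible $E_a,E_b$. Call the span of (9), with $\boldsymbol\phi$ in place of $\boldsymbol\phi^-$, a *standard space*. By Lemma 2, a standard space contains $\boldsymbol\phi(z)$ only for $z\in\{z_f\}$, even if infinite coordinates are allowed.

*Step 2: The tangent space contains no other exponential.* The range $T(\mathbf c)$ of the Jacobian of (1) is spanned by $\pi$ vectors. These are the $\boldsymbol\phi(z_f)$, the sum of $c_f\partial_a\boldsymbol\phi(z_f)$ over each left batch, and the sum of $c_f\partial_b\boldsymbol\phi(z_f)$ over each right batch.

Put $c_f=t^f$ and let $t\to0$. After rescaling, each sum tends to its term of smallest index. By Step 1, the limiting vectors are independent. Thus $\dim T(\mathbf c)=\pi$ for generic $\mathbf c$, and along this curve $T(\mathbf c)$ tends to a standard space $T_0$.

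For an edge $e$, define

$$T_e(\mathbf c)=T(\mathbf c)+\operatorname{span}\{\partial_a\boldsymbol\phi(z_e),\partial_b\boldsymbol\phi(z_e)\}.$$

We may omit $e$ from the batch sums in this space, discarding any empty sum. Hence $T_e(\mathbf c)$ does not depend on $c_e$. Since $\pi+2\le pq$, the same limit argument shows that $T_e(\mathbf c)$ tends to a standard space of its generic dimension.

The subspaces that contain $\boldsymbol\phi(z)$ for only finitely many $z\in\mathbb P^1\times\mathbb P^1$ form a Zariski open subset of the Grassmannian, by semicontinuity of fiber dimension. So $T_e(\mathbf c)$ has this finiteness property for generic $\mathbf c$, and therefore so does $T(\mathbf c)$.

Near a generic $\mathbf c$, the solutions of $\boldsymbol\phi(z)\in T(\mathbf c)$ are holomorphic functions $z(\mathbf c)$. When only $c_e$ varies, each of them stays in the fixed finite set determined by $T_e$. This holds for every $e$, so each solution is a constant $z^*$. The condition $\boldsymbol\phi(z^*)\in T(\mathbf c)$ is a vanishing of minors, so it extends to all $\mathbf c$ with $\dim T(\mathbf c)=\pi$, and then to $T_0$. Therefore $z^*\in\{z_f\}$.

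By Fubini's theorem, for almost all generators and amplitudes, $T(\mathbf c)$ has dimension $\pi$ and contains no exponential other than the $\boldsymbol\phi(z_f)$.

*Step 3: Uniqueness.* We finish with a Terracini-type argument, as in [17]. Let $Y$ be the Zariski closure of the set of data arrays with the given configuration. It is irreducible of dimension $\pi$. Almost surely, $\mathbf x$ is a smooth point of $Y$ with tangent space $T(\mathbf c)$.

Up to relabeling, there are finitely many configurations with parameter count at most $\pi$. Each gives an irreducible variety $Y'$ of dimension at most $\pi$. If $Y'\ne Y$, then $Y\not\subseteq Y'$, and a.s. $\mathbf x\notin Y'$.

If $Y'=Y$, consider a representation $\mathbf x=\sum_fc_f'\boldsymbol\phi(z_f')$ with that configuration. Varying its amplitudes gives a linear space through $\mathbf x$ inside $Y$, so every $\boldsymbol\phi(z_f')$ lies in $T(\mathbf c)$. By Step 2, all the $z_f'$ belong to $\{z_f\}$. Since the $\boldsymbol\phi(z_f)$ are independent, the two representations coincide. □
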